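\documentclass[11pt]{article}
\usepackage[margin=1.3truein]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\vep}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newenvironment{cond}[1]{\par\medskip\noindent\textbf{Condition #1:}\itshape}{\par\medskip}

\begin{document}

\begin{center}
{\Large\bf A short proof of the optimal rate of plug in least squares for a high dimensional change point}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the theorem of Kaul, Fotopoulos, Jandhyala and Safikhani that plug in least squares locates a high dimensional mean shift of size $\xi$ to within $O_p(\xi^{-2})$ observations, under subgaussian or subexponential noise. An error of $k$ observations forces an average of $k$ noise vectors to be large in one fixed norm, whichever admissible mean estimates were plugged in. Since averages form a backward martingale, a single second moment then controls all large errors. The proof uses no recursion, peeling or exponential tail bound, and no union bound over time. It is self contained and yields the theorem with its stated constant, under weaker assumptions and with a smaller exceptional probability. The limiting distributions for vanishing and non-vanishing jumps follow from the same estimates.
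\end{abstract}

\noindent{\it Keywords: change point, high dimensions, backward martingale, limiting distribution.}

\section{Introduction}\label{sec:intro}

A confidence interval for the time at which a data stream changes its mean is usually built from a limiting distribution, and this calls for a rate of estimation with no spare logarithmic factor. This article concerns that rate in the model
\begin{equation}\label{model}
x_t=\begin{cases}\theta_1^0+\vep_t, & t=1,\dots,\tau^0,\\ \theta_2^0+\vep_t, & t=\tau^0+1,\dots,T.\end{cases}
\end{equation}
Only the vectors $x_t\in\R^p$ are observed. The noise $\vep_t$ is centered, the means $\theta_1^0,\theta_2^0$ are nuisance parameters, and the target is $\tau^0\in\{0,\dots,T\}$. As in \cite{kfjs} we take $T\ge2$ and $p\ge3$, with no relation between the two. The jump vector and jump size are
\[
\eta^0=\theta_1^0-\theta_2^0\qquad\text{and}\qquad \xi=\|\eta^0\|_2>0.
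\]
Given mean estimates $\hat\theta_1,\hat\theta_2$, which may depend on the whole sample in any way, the plug in estimator is
\begin{equation}\label{est}
\tilde\tau\in\argmin_{0\le\tau\le T}Q(\tau,\hat\theta_1,\hat\theta_2),\qquad
Q(\tau,\theta_1,\theta_2)=\frac1T\sum_{t\le\tau}\|x_t-\theta_1\|_2^2+\frac1T\sum_{t>\tau}\|x_t-\theta_2\|_2^2,
\end{equation}
with ties broken by any measurable rule.

The main theorem of Kaul, Fotopoulos, Jandhyala and Safikhani \cite[Theorem 2.3]{kfjs}\footnote{All numbering and all comments on proofs refer to the arXiv version of \cite{kfjs}.} states that $\tilde\tau-\tau^0=O_p(\xi^{-2})$ once the mean estimates are accurate enough relative to $\xi$. Their inference results rest on it. Rates of this type have since been obtained for multiple changes in \cite{km} and \cite{lwr}, and for two-directional data in \cite{kbfjk}.

The proof in \cite{kfjs} treats two stochastic terms separately. Partial sums of the noise in the direction $\eta^0$ are controlled by Kolmogorov's inequality. Those in the random direction of the nuisance error are controlled by subgaussian or Bernstein tail bounds, with a union bound over coordinates and times. The result is a lower bound for the loss on a window around $\tau^0$, which is applied recursively on infinitely many shrinking windows. There are two familiar substitutes for such a recursion. One is peeling over dyadic shells \cite[Theorem 3.2.5]{vw}, used recently for high dimensional mean shifts in \cite{skm}. The other, which gives the shortest route previously known to us, is the inequality of H\'ajek and R\'enyi \cite{hr}, as used by Bai \cite{bai} in one dimension. That inequality handles a fixed direction, so it leaves in place the separate argument for the nuisance term.

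Our observation is that the two terms need not be separated. If the $\ell_1$ error of the mean estimates is at most $\rho$, then both are dominated by the non-random norm
\begin{equation}\label{norm}
N(z)=|z^T\eta^0|+\rho\|z\|_\infty,\qquad z\in\R^p.
\end{equation}
Let $\bar\vep_k$ be the average of the first $k$ noise vectors after $\tau^0$. For $\rho\le\xi/8$, the event $\tilde\tau=\tau^0+k$ forces $N(\bar\vep_k)\ge3\xi^2/8$. Because $N^2$ is convex and averages form a backward martingale, the chance that this happens for \emph{some} $k\ge m$ obeys Chebyshev's bound for the \emph{single} value $k=m$. It remains only to estimate $EN^2(\bar\vep_m)$.

The ingredients are classical. The expansion of the loss and the use of H\"older's inequality on the nuisance error are as in \cite{kfjs}. The maximal inequality is that of Doob \cite{doob}, run backward in time. See Sen \cite{sen} for inequalities of H\'ajek--R\'enyi type for vector backward martingales, and Manole and Ramdas \cite{mr} for the general principle that convexity turns fixed sample bounds into time uniform ones. The second moment is estimated by the usual Jensen argument for maxima \cite[Section 2.5]{blm}. What we add is the reduction of the plug in problem to the one process $N(\bar\vep_k)$, which we have not seen elsewhere. We prove both classical facts in a few lines each, so the brevity of the argument owes nothing to citation.

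Section \ref{sec:est} states the rate theorem and Section \ref{sec:inf} the limiting distributions. The whole proof of the rate consists of Appendices \ref{app:rate} and \ref{app:dev}. The construction of mean estimates is a separate matter, for which see \cite[Section 4]{kfjs}.

\medskip\noindent{\it Notation}: We write $\|\cdot\|_q$ for the $\ell_q$ norm, $z_S$ for the restriction of $z$ to the index set $S$, and $\wedge,\vee$ for minimum and maximum. Limits are taken as $T\to\infty$, all model parameters may depend on $T$, and $\Rightarrow$ is weak convergence. We put
\[
\hat\eta=\hat\theta_1-\hat\theta_2\qquad\text{and}\qquad\Delta=\|\hat\theta_1-\theta_1^0\|_1+\|\hat\theta_2-\theta_2^0\|_1.
\]

\section{Assumptions and rate of estimation}\label{sec:est}

The two conditions below are those of \cite{kfjs}, and keep the labels they have there.

\begin{cond}{A (on the noise)}
The vectors $\vep_1,\dots,\vep_T$ are i.i.d.\ and centered. For some $\sigma>0$ and every unit vector $v$, the bound $E\exp(\lambda v^T\vep_1)\le\exp(\lambda^2\sigma^2/2)$ holds either\\
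{\rm(I) (subgaussian)} for all $\lambda\in\R$, or\\
{\rm(II) (subexponential)} for all $|\lambda|\le1/\sigma$.
\end{cond}

The two cases will differ only through the number
\[
\gamma_p=\sqrt{\log p}\ \text{ under A(I)},\qquad \gamma_p=\log p\ \text{ under A(II)}.
\]
Note that $\gamma_p\ge1$. Next, let $S_j$ be the support of $\theta_j^0$ and let $s=|S_1|\vee|S_2|$.

\begin{cond}{C.2 (on the mean estimates)}
With probability at least $1-\pi_T$, where $\pi_T\to0$, we have for $j=1,2$,
\[
\|(\hat\theta_j)_{S_j^c}\|_1\le3\|(\hat\theta_j-\theta_j^0)_{S_j}\|_1\qquad\text{and}\qquad\|\hat\theta_j-\theta_j^0\|_2\le r_T.
\]
Here $r_T\le c_{u1}\xi/\{s\log(p\vee T)\}^{1/2}$ under {\rm A(I)} and $r_T\le c_{u1}\xi/\{s^{1/2}\log(p\vee T)\}$ under {\rm A(II)}, for a small absolute constant $c_{u1}>0$.
\end{cond}

Any $c_{u1}\le1/64$ will do. This includes the range $c_{u1}\le1/96$ used in the proof of \cite{kfjs}.

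\begin{thm}\label{thm:rate}
Suppose model \eqref{model} and Condition A hold.\\
{\rm(i)} For every integer $m\ge1$,
\[
pr\Big(|\tilde\tau-\tau^0|\ge m,\ \ \Delta\le\frac{\xi}{8\gamma_p}\Big)\le\frac{27\sigma^2}{m\xi^2}.
\]
{\rm(ii)} If Condition C.2 also holds, then for every $0<a<1$ and $c_a\ge\sqrt{1/a}$,
\[
|\tilde\tau-\tau^0|\le36c_a^2\sigma^2\xi^{-2}
\]
with probability at least $1-a-\pi_T$. In particular $\sigma^{-2}\xi^2(\tilde\tau-\tau^0)=O_p(1)$.
\end{thm}

Part (ii) contains Theorem 2.3 of \cite{kfjs}, including the boundary cases $\tau^0=0,T$. That theorem asserts the same bound with probability $1-a-2/(p\vee T)-\pi_T$, and also assumes bounds on the eigenvalues of $\Sigma=E\vep_1\vep_1^T$ (its Condition B). Part (i) shows further that sparsity matters only through $\Delta$, and that the accuracy required of the mean estimates does not involve $T$.

\begin{rem}[On the recursion]
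Avoiding the recursion has a benefit beyond length. The proof in \cite{kfjs} invokes Kolmogorov's inequality on each window but charges the failure probability $a$ only once, on the ground that the events are nested. For a random walk $V_k$, however, the events $\{\max_{k\le n}|V_k|\le c\sqrt n\}$ are in general not nested in $n$, so that step needs further justification. Theorem \ref{thm:rate} confirms the conclusion as stated there.
\end{rem}

\begin{rem}[Sparse jump with dense means]
If only $\eta^0$ is sparse, \cite[Appendix C]{kfjs} replaces $x_t$ by $x_t-T^{-1}\sum_ix_i$ and checks each deviation bound again. The centered data follow \eqref{model} with the same jump, with means proportional to $\eta^0$, and with noise $\vep_t-T^{-1}\sum_i\vep_i$. This noise is exchangeable, so Lemma \ref{lem:max} applies to it. So does Lemma \ref{lem:moment}, because $\sqrt m$ times an average of $m$ of its terms equals $\sum_tw_t\vep_t$ with $\sum_tw_t^2=1-m/T$. Hence Theorem \ref{thm:rate} holds for the centered model, with the same proof and constants.
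\end{rem}

\section{Limiting distributions under vanishing and non-vanishing jumps}\label{sec:inf}

The estimates behind Theorem \ref{thm:rate} also show that, near $\tau^0$, the estimated means may be replaced by the true ones. The limit laws of \cite{kfjs} then follow from the argmax theorem, as they do there.

\begin{cond}{E$'$ (on the asymptotic regime)}
We have $\sigma=O(1)$, $\gamma_p\Delta/\xi=o_p(1)$ and $\xi^2\{\tau^0\wedge(T-\tau^0)\}\to\infty$. In addition, one of the following holds.\\
{\rm(i)} $\xi\to0$ and $\xi^{-2}\eta^{0T}\Sigma\eta^0\to\sigma_\infty^2\in(0,\infty)$.\\
{\rm(ii)} $\xi\to\xi_\infty\in(0,\infty)$ and $\vep_1^T\eta^0\Rightarrow Y$, where $Y$ has a continuous distribution.
\end{cond}

The requirement on $\Delta$ is trivial when the true means are plugged in. By \eqref{cone} below, it also holds under Condition C.2 with $o(1)$ in place of $c_{u1}$, which is assumption (3.2) of \cite{kfjs}.

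\begin{thm}[Vanishing jump]\label{thm:van}
Under Conditions A and {\rm E$'$(i)},
\[
\xi^2(\tilde\tau-\tau^0)\Rightarrow\argmax_{\zeta\in\R}\{2\sigma_\infty W(\zeta)-|\zeta|\},
\]
where $W$ is a two sided standard Brownian motion.
\end{thm}

This is Theorem 3.1 of \cite{kfjs} with one necessary correction. The boundary assumption printed there is only $\tau^0\wedge(T-\tau^0)\to\infty$. That cannot suffice, since for $\tau^0=\lfloor T/2\rfloor$ and $\xi=1/T$ the left side tends to zero. In general the left side lies in $[-\xi^2\tau^0,\xi^2(T-\tau^0)]$, while the limit is unbounded in both directions \cite{yao}, so our boundary assumption cannot be weakened. It follows from the rate condition (3.3) under which \cite{kfjs} applies the theorem.

For the second regime, let $Y_t,Y_t^*$, $t\ge1$, be independent copies of $Y$. Put $\cC_\infty(0)=0$ and
\[
\cC_\infty(k)=\sum_{t=1}^k(2Y_t-\xi_\infty^2),\qquad\cC_\infty(-k)=\sum_{t=1}^k(-2Y_t^*-\xi_\infty^2),\qquad k\ge1.
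\]

\begin{thm}[Non-vanishing jump]\label{thm:nonvan}
Under Conditions A and {\rm E$'$(ii)},
\[
\tilde\tau-\tau^0\Rightarrow\argmax_{k\in\Z}\cC_\infty(k).
\]
\end{thm}

Theorem 3.2 of \cite{kfjs} assumes that all the variables $c_1+c_2\vep_1^T\eta^0$ belong to one continuous location-scale family $\mathcal L$, indexed by mean and variance, and that $\eta^{0T}\Sigma\eta^0\to\xi_\infty^2\sigma_\infty^2$. The weak convergence in E$'$(ii) then holds, and the increments on both sides have law $\mathcal L(-\xi_\infty^2,4\xi_\infty^2\sigma_\infty^2)$. That theorem is therefore a special case.

\appendix
\section{Proofs}

\subsection{Proofs of Section \ref{sec:est}}\label{app:rate}

For $1\le k\le T-\tau^0$ let $\bar\vep_k=k^{-1}\sum_{t=1}^k\vep_{\tau^0+t}$. Expanding the squares in \eqref{est} gives
\begin{equation}\label{identity}
T\{Q(\tau^0,\hat\theta_1,\hat\theta_2)-Q(\tau^0+k,\hat\theta_1,\hat\theta_2)\}=k(2\bar\vep_k^T\hat\eta-D),
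\end{equation}
where $D=\|\hat\theta_1-\theta_2^0\|_2^2-\|\hat\theta_2-\theta_2^0\|_2^2$. By the triangle inequality, both factors $\|\hat\theta_1-\theta_2^0\|_2\pm\|\hat\theta_2-\theta_2^0\|_2$ of $D$ lie within $\Delta$ of $\xi$. Thus
\begin{equation}\label{drift}
(\xi-\Delta)^2\le D\le(\xi+\Delta)^2\qquad\text{whenever }\Delta\le\xi.
\end{equation}
Reversing time interchanges the two means and the two sides of $\tau^0$, and preserves Condition A, $\xi$ and $\Delta$. Every bound proved to the right of $\tau^0$ therefore holds to the left as well.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(i) Let $N$ be the norm \eqref{norm} with $\rho=\xi/(8\gamma_p)\le\xi/8$. Suppose that $\Delta\le\rho$ and $\tilde\tau=\tau^0+k$ with $k\ge1$. Then \eqref{identity} is nonnegative and $\|\hat\eta-\eta^0\|_1\le\rho$, so H\"older's inequality and \eqref{drift} give
\[
N(\bar\vep_k)\ge\bar\vep_k^T\hat\eta\ge\frac D2\ge\frac12\Big(\frac{7\xi}8\Big)^2\ge\frac{3\xi^2}8.
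\]
We may assume $m\le T-\tau^0$, as otherwise $\tilde\tau\ge\tau^0+m$ is impossible. By Minkowski's inequality and Lemma \ref{lem:moment} with $Z=\sqrt m\,\bar\vep_m$,
\[
\{EN^2(\bar\vep_m)\}^{1/2}\le\frac{\sigma\xi+3\sigma\gamma_p\rho}{\sqrt m}=\frac{11\sigma\xi}{8\sqrt m}.
\]
Lemma \ref{lem:max} with $\Phi=N^2$ now yields
\[
pr(\tilde\tau\ge\tau^0+m,\ \Delta\le\rho)\le pr\Big(\max_{m\le k\le T-\tau^0}N(\bar\vep_k)\ge\frac{3\xi^2}8\Big)\le\frac{EN^2(\bar\vep_m)}{(3\xi^2/8)^2}\le\frac{121\sigma^2}{9m\xi^2}.
\]
Adding the same bound for the left side proves (i), since $242/9<27$.

(ii) On the event of Condition C.2 we have $\|\hat\theta_j-\theta_j^0\|_1\le4\|(\hat\theta_j-\theta_j^0)_{S_j}\|_1\le4\sqrt s\,r_T$. Hence
\begin{equation}\label{cone}
\Delta\le8\sqrt s\,r_T\le8c_{u1}\xi/\gamma_p\le\xi/(8\gamma_p).
\end{equation}
Apply (i) with $m=\lceil36c_a^2\sigma^2\xi^{-2}\rceil$, for which $27\sigma^2/(m\xi^2)\le c_a^{-2}\le a$.
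\end{proof}

\subsection{Proofs of Section \ref{sec:inf}}

\begin{proof}[Proof of Theorems \ref{thm:van} and \ref{thm:nonvan}]
Let $\hat\cC(k)$ be the left side of \eqref{identity} for $-\tau^0\le k\le T-\tau^0$, and extend it to $\Z$ by keeping it constant beyond each endpoint. It is maximized at $\tilde\tau-\tau^0$. Define $\cC$ in the same way with the true means. Within the sample, for $k\ge0$,
\begin{equation}\label{oracle}
\cC(k)=\sum_{t=1}^k(2\vep_{\tau^0+t}^T\eta^0-\xi^2),\qquad\cC(-k)=\sum_{t=1}^k(-2\vep_{\tau^0+1-t}^T\eta^0-\xi^2),
\end{equation}
and these two walks are independent. We check the hypotheses of Theorem \ref{thm:argmax}. Fix $K>0$ and put $m=\lceil K\xi^{-2}\rceil$. By Condition E$'$, $m=O(\xi^{-2})$ and eventually $m\le\tau^0\wedge(T-\tau^0)$.

\smallskip\noindent{\bf Tightness.} Theorem \ref{thm:rate}(i) gives $pr(\xi^2|\tilde\tau-\tau^0|\ge K)\le27\sigma^2/K+o(1)$.

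\smallskip\noindent{\bf Removal of the mean estimates.} Lemma \ref{lem:moment} and Theorem \ref{thm:doob}, applied to the submartingale $\|k\bar\vep_k\|_\infty^2$, give $\max_{k\le m}\|k\bar\vep_k\|_\infty=O_p(\gamma_p/\xi)$. With probability tending to one we have $\Delta\le\xi$, and then $|D-\xi^2|\le3\xi\Delta$ by \eqref{drift}. On this event \eqref{identity} gives
\[
\max_{1\le k\le m}|\hat\cC(k)-\cC(k)|\le\Delta\Big(2\max_{1\le k\le m}\|k\bar\vep_k\|_\infty+3m\xi\Big)=\Delta\,O_p(\gamma_p/\xi)=o_p(1).
\]
The same holds for $-m\le k\le-1$. It thus suffices to find the limit of $\cC$ on compact sets, and to check that this limit has a unique maximizer.

\smallskip\noindent{\bf Case (i).} The variables $X_t=\vep_t^T\eta^0/\xi$ have variance tending to $\sigma_\infty^2$. Their fourth moments are bounded, because $E\cosh(X_t/\sigma)\le e^{1/2}$. Let $[\cdot]$ denote rounding toward zero. Theorem \ref{thm:fclt} with $n_T=\xi^{-2}$, applied to each walk in \eqref{oracle}, gives
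\[
\cC([\zeta\xi^{-2}])\Rightarrow2\sigma_\infty W(\zeta)-|\zeta|\qquad\text{in }\ell^\infty[-K,K].
\]
Almost surely the limit is continuous, tends to $-\infty$ as $|\zeta|\to\infty$, and has only one maximizer \cite[Lemma 2.6]{kp}. Theorem \ref{thm:argmax}, applied to $\zeta\mapsto\hat\cC([\zeta\xi^{-2}])$ on $\R$, proves Theorem \ref{thm:van}.

\smallskip\noindent{\bf Case (ii).} By \eqref{oracle} and independence, $\cC\Rightarrow\cC_\infty$ on every finite subset of $\Z$. The variables $\vep_1^T\eta^0$ are centered and bounded in $L^2$, so $EY=0$. The strong law then gives $\cC_\infty(k)\to-\infty$ as $|k|\to\infty$. Ties have probability zero, since for $k\ne k'$ the difference $\cC_\infty(k)-\cC_\infty(k')$ is a nonempty sum of independent continuous variables. Theorem \ref{thm:argmax}, applied to $\hat\cC$ on $\Z$, proves Theorem \ref{thm:nonvan}.
\end{proof}

\subsection{Deviation bounds}\label{app:dev}

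The first lemma is Doob's inequality for backward averages; compare \cite[Theorems 2 and 4]{mr}.

\begin{lem}\label{lem:max}
Let $z_1,\dots,z_n$ be exchangeable random vectors in $\R^p$, let $\bar z_k=k^{-1}\sum_{t\le k}z_t$, and let $\Phi:\R^p\to[0,\infty)$ be convex. Then for $1\le m\le n$ and $b>0$,
\[
pr\Big(\max_{m\le k\le n}\Phi(\bar z_k)\ge b\Big)\le\frac{E\Phi(\bar z_m)}b.
\]
\end{lem}

\begin{proof}
Let $A_k$ be the event that $k$ is the \emph{last} index in $\{m,\dots,n\}$ with $\Phi(\bar z_k)\ge b$. It depends only on $\bar z_k,\dots,\bar z_n$, so it is unchanged by any permutation $\pi$ of $z_1,\dots,z_k$. Averaging $\bar z_m$ over these permutations gives $\bar z_k$. By convexity and then exchangeability,
\[
b\,pr(A_k)\le E\{\Phi(\bar z_k)1_{A_k}\}\le\frac1{k!}\sum_\pi E\Big\{\Phi\Big(\frac1m\sum_{t\le m}z_{\pi(t)}\Big)1_{A_k}\Big\}=E\{\Phi(\bar z_m)1_{A_k}\}.
\]
Now sum over the disjoint events $A_m,\dots,A_n$.
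\end{proof}

\begin{lem}\label{lem:moment}
Suppose Condition A holds and let $Z=\sum_tw_t\vep_t$, with non-random weights satisfying $\sum_tw_t^2\le1$. Then $E(Z^T\eta^0)^2\le\sigma^2\xi^2$ and $E\|Z\|_\infty^2\le9\sigma^2\gamma_p^2$.
\end{lem}

\begin{proof}
By independence, $E\cosh(uv^TZ/\sigma)\le e^{u^2/2}$ for every unit vector $v$. This holds for all $u>0$ under A(I), and for $0<u\le1$ under A(II) since $|w_t|\le1$. The first claim follows from $\cosh y\ge1+y^2/2$ on letting $u\to0$.

For the second, put $M=(E\|Z\|_\infty^2)^{1/2}/\sigma$. The function $\cosh\sqrt y=\sum_{n\ge0}y^n/(2n)!$ is convex on $[0,\infty)$, so by Jensen's inequality
\[
\tfrac12e^{uM}\le\cosh(uM)\le E\cosh(u\|Z\|_\infty/\sigma)\le\sum_{j=1}^pE\cosh(uZ_j/\sigma)\le pe^{u^2/2}.
\]
Thus $M\le(2\log p)/u+u/2$. Taking $u=\sqrt{\log p}$ under A(I) and $u=1$ under A(II) gives $M\le3\gamma_p$.
\end{proof}

\section{Auxiliary results}

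These standard results are used only for the limit laws of Section \ref{sec:inf}.

\begin{thm}[Doob's inequality \cite{doob}]\label{thm:doob}
If $U_1,\dots,U_m$ is a nonnegative submartingale and $b>0$, then $pr(\max_{k\le m}U_k\ge b)\le EU_m/b$.
\end{thm}

\begin{thm}[Invariance principle \cite{prok}]\label{thm:fclt}
Let $K>0$ and $n_T\to\infty$. For each $T$ let $X_{Tt}$, $1\le t\le Kn_T$, be i.i.d.\ and centered, with $EX_{T1}^2\to v^2>0$ and $\sup_TEX_{T1}^4<\infty$. Then $n_T^{-1/2}\sum_{t\le n_T\zeta}X_{Tt}\Rightarrow vW(\zeta)$ in $\ell^\infty[0,K]$.
\end{thm}

\begin{thm}[Argmax theorem {\cite[Theorem 3.2.2]{vw}}]\label{thm:argmax}
Let $H$ be $\R$ or $\Z$, and let $\hat h_T=O_p(1)$ maximize a process $\mathcal M_T$ over $H$. Assume that $\mathcal M_T\Rightarrow\mathcal M$ in $\ell^\infty(F)$ for each compact $F\subset H$, and that almost surely $\mathcal M$ is continuous with exactly one maximizer $\hat h$. Then $\hat h_T\Rightarrow\hat h$.
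\end{thm}

\end{document}
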